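\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,fullpage}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\st}{\,:\,}
\newcommand{\brho}{\bm{\rho}}
\renewcommand{\H}{\mathcal{H}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{A short proof of Gamma-convergence\\ for the nonlocal perimeter of adversarial training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bungert and Stinson that the nonlocal perimeter of adversarial training Gamma-converges to a weighted anisotropic perimeter. The hypotheses are the original ones, so the two class densities are bounded $BV$ functions and either of them may vanish. Compactness and the lower bound follow from one estimate for pairs of points. The recovery sequence is given by an explicit formula, a majority vote in slightly shifted balls. Its energy is computed by dominated convergence for an arbitrary set of finite perimeter, with no reduction to smooth sets and no covering construction. For continuous densities the same formula also removes the need to assume fast recovery sequences in the asymptotics of adversarial training.
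\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

An accurate classifier can often be fooled by a tiny change of its input \cite{szegedy}. Adversarial training, as formulated by Madry et al.\ in \cite{madry}, counters this by charging each data point the worst loss within a distance $\eps>0$. Suppose that two classes have densities $\brho=(\rho_0,\rho_1)$ on a domain $\Omega\subset\R^d$, and that a classifier assigns the label $1$ on a set $A\subset\Omega$. Bungert, Garc\'ia Trillos, and Murray showed in \cite{BGM} that adversarial training with the $0$-$1$ loss then amounts to minimizing
\begin{equation}\label{eq:AT}
R(A)+\eps\Per_\eps(A;\brho),\qquad R(A):=\int_A\rho_0\de x+\int_{\Omega\setminus A}\rho_1\de x,
\end{equation}
where $\Per_\eps$ is the nonlocal perimeter defined in \eqref{eq:nonlocal} below.

For constant densities $\Per_\eps$ is an approximate Minkowski content, and Gamma-limits of such functionals were computed by Chambolle, Lisini, and Lussardi in \cite{CLL}. Bungert and Stinson treated bounded $BV$ densities in \cite{BS}. They found that the limit is anisotropic: its weight is the smallest of three sums of traces of $\rho_0$ and $\rho_1$. Siethoff revisited the result in \cite{siethoff} under modified assumptions on the data, and Lunk et al.\ gave a simpler argument for general norms in \cite[Appendix~C]{lunk}, assuming continuous densities. In that case the three sums coincide. To our knowledge, \cite{BS} contains the only proof of the full statement.

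Most of that proof is spent on the upper bound. The set is first replaced by a piecewise $C^1$ set, using the $SBV$ approximation theorem of De Philippis, Fusco, and Pratelli \cite{DFP}, reflections, and Sard's theorem. The new boundary is then covered by cubes and modified in each of them according to a case distinction, and the remainders are controlled by theorems on Minkowski content. The lower bound uses Reshetnyak's theorem and a case analysis in one dimension, followed by slicing and a second covering.

The purpose of this paper is to prove the same theorem from two observations. The first is that a point $x\notin A$ and a point $x+h\in A$ with $|h|\le\eps$ together pay $\rho_0(x)+\rho_1(x+h)$. Keeping the two densities paired in this way gives compactness, and it produces the three-term minimum directly. The second concerns the set of points $x$ for which $A$ fills more than half of the ball $B(x-\eps V(x),\eps)$, where $V$ is a continuous vector field. At a boundary point of this set the vote is tied, so $A$ has perimeter at least $c\,\eps^{d-1}$ nearby. This is the bound needed for dominated convergence, which reduces the upper bound to a computation for a half-space.

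Several ingredients are borrowed. The use of slicing for the lower bound, and the idea of realizing the three sums by moving the interface inwards, outwards, or not at all, come from \cite{BS}. The majority vote is the median filter of image processing. Level sets of mollifications were used for one-sided approximation by Chen, Torres, and Ziemer in \cite{CTZ}, and approximations that choose the side pointwise appear in the work \cite{CL} of Comi and Leonardi. Lower density bounds are the classical way to control Minkowski contents \cite[Theorem~2.104]{AFP}. Blow-up under an integral over the reduced boundary was used for the heat content by Miranda et al.\ in \cite{MPPP}, and dividing by the measure of a ball before applying Tonelli's theorem is a standard device. Our contribution is the pairing argument and the combination of these tools at the scale $\eps$ of the functional itself. No result of \cite{BS} is used in the proofs.

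Section~\ref{sec:setup} contains the statements, the textbook facts we rely on, and the estimate for pairs. Compactness and Gamma-convergence are proved in Section~\ref{sec:gamma}. Section~\ref{sec:application}, which is not needed for the main theorem, gives an application to adversarial training.

\section{Setup and main results}\label{sec:setup}

\subsection{Notation}

Throughout, $d\ge1$, $\Omega\subset\R^d$ is a bounded open set with Lipschitz boundary, and $\rho_0,\rho_1\in BV(\Omega)\cap L^\infty(\Omega)$ are non-negative. We put $M:=\|\rho_0\|_{L^\infty}+\|\rho_1\|_{L^\infty}$ and work with Borel representatives of all sets and functions.

\paragraph{Balls and measures}
We write $B(x,r)$ for open balls, $|E|$ for Lebesgue measure, and $\omega_n$ for the volume of the unit ball of $\R^n$, with $\omega_0=1$. We set $\Omega_r:=\{x\in\Omega\st\dist(x,\partial\Omega)>r\}$ and $t_+:=\max\{t,0\}$. Convergence of sets means convergence of their characteristic functions.

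\paragraph{Perimeter and traces}
For a set $A$ of finite perimeter, in $\Omega$ or in $\R^d$, we denote the reduced boundary by $\partial^*A$ and the inner normal by $\nu$. The perimeter measure $\sigma:=|D\chi_A|$ is the restriction of $\H^{d-1}$ to $\partial^*A$. For $\sigma$-a.e.\ $y\in\Omega$ the density $\rho_i$ has an inner trace $\rho_i^\nu(y)$ and an outer trace $\rho_i^{-\nu}(y)$ \cite[Theorem~3.77]{AFP}. This means that, as $\eps\to0$,
\begin{equation}\label{eq:trace}
\rho_i(y+\eps z)\to\bar\rho_i(y,z\cdot\nu(y))\quad\text{in $L^1_{\rm loc}$ with respect to $z$},\qquad
\bar\rho_i(y,t):=\begin{cases}\rho_i^{\nu}(y),&t>0,\\ \rho_i^{-\nu}(y),&t\le0.\end{cases}
\end{equation}

\subsection{Main results}

The nonlocal perimeter of a measurable set $A\subset\Omega$ is
\begin{equation}\label{eq:nonlocal}
\Per_\eps(A;\brho):=\frac1\eps\int_\Omega\Big(\esssup_{B(x,\eps)\cap\Omega}\chi_A-\chi_A(x)\Big)\rho_0(x)\de x
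+\frac1\eps\int_\Omega\Big(\chi_A(x)-\essinf_{B(x,\eps)\cap\Omega}\chi_A\Big)\rho_1(x)\de x.
\end{equation}
The local perimeter is $\Per(A;\brho):=\infty$ if $\chi_A\notin BV(\Omega)$, and otherwise
\begin{equation}\label{eq:local}
\Per(A;\brho):=\int_{\partial^*A\cap\Omega}\beta\de\H^{d-1},\qquad
\beta:=\min\big\{\rho_0^\nu+\rho_1^\nu,\ \rho_0^{-\nu}+\rho_1^{-\nu},\ \rho_0^{-\nu}+\rho_1^\nu\big\}.
\end{equation}
We prove the following two results, which are Theorems~2.1 and~2.3 of \cite{BS}.

\begin{theorem}[Compactness]\label{thm:compact}
Assume $\essinf_\Omega(\rho_0+\rho_1)>0$. If $\eps_k\to0$ and the sets $A_k\subset\Omega$ satisfy $\limsup_k\Per_{\eps_k}(A_k;\brho)<\infty$, then a subsequence converges in $L^1(\Omega)$ to a set $A$ with $\chi_A\in BV(\Omega)$.
\end{theorem}

\begin{theorem}[Gamma-convergence]\label{thm:gamma}
Assume $\essinf_\Omega(\rho_0+\rho_1)>0$. Let $\eps_k\to0$ and let $A\subset\Omega$ be measurable.
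\begin{enumerate}[label={\rm(\roman*)}]
\item Whenever $A_k\to A$ in $L^1(\Omega)$, we have $\liminf_k\Per_{\eps_k}(A_k;\brho)\ge\Per(A;\brho)$.
\item There are sets $A_k\to A$ in $L^1(\Omega)$ with $\limsup_k\Per_{\eps_k}(A_k;\brho)\le\Per(A;\brho)$.
\end{enumerate}
\end{theorem}

Each bound uses its own description of $\beta$. For the lower bound, $\beta$ is the least cost of an ordered pair of points on the normal line:
\begin{equation}\label{eq:beta-pairs}
\beta(y)=\min_{t<t'}\big(\bar\rho_0(y,t)+\bar\rho_1(y,t')\big).
\end{equation}
For the upper bound, it is the least cost of a flat interface placed at height $s$:
\begin{equation}\label{eq:beta-shifts}
\beta(y)=\min_{s\in\{1,-1,0\}}b(y,s),\qquad
b(y,s):=\int_{s-1}^s\bar\rho_0(y,t)\de t+\int_s^{s+1}\bar\rho_1(y,t)\de t.
\end{equation}
Indeed, $s=1,-1,0$ give the three sums in \eqref{eq:local}, in that order. Note that $b(y,\cdot)$ is $M$-Lipschitz.

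\subsection{Auxiliary facts and a reformulation of the perimeter}

We use four textbook facts about a set $A$ of finite perimeter.

\begin{enumerate}[label={(F\arabic*)}]
\item\label{F:slicing} \emph{Slicing.} Fix a unit vector $e$. Let $\Sigma_e:=\{y\in\partial^*A\cap\Omega\st\nu(y)\cdot e>0\}$, and let $\ell_p:=p+\R e$ for $p\in e^\perp$. For $\H^{d-1}$-a.e.\ $p$ and every $y\in\ell_p\cap\Sigma_e$, the map $t\mapsto(\chi_A,\rho_0,\rho_1)(y+te)$ has the essential limit $(1,\rho_0^\nu(y),\rho_1^\nu(y))$ as $t\downarrow0$ and $(0,\rho_0^{-\nu}(y),\rho_1^{-\nu}(y))$ as $t\uparrow0$. This is \cite[Theorem~3.108]{AFP} for the $BV$ map $(\chi_A,\rho_0,\rho_1)$. Moreover, the area formula gives, for Borel $g\ge0$,
\[
\int_{e^\perp}\sum_{y\in\ell_p\cap\Sigma_e}g(y)\de\H^{d-1}(p)=\int_\Omega g\,(\nu\cdot e)_+\de\sigma.
\]

\item\label{F:extension} \emph{Extension.} A subset of $\Omega$ with finite perimeter in $\Omega$ has the form $\tilde A\cap\Omega$, where $\tilde A$ has finite perimeter in $\R^d$ and $|D\chi_{\tilde A}|(\partial\Omega)=0$. Indeed, its characteristic function extends to some $u\in BV(\R^d)$ with $|Du|(\partial\Omega)=0$ \cite[Definition~3.20, Proposition~3.21]{AFP}. By the coarea formula, $\tilde A=\{u>t\}$ works for a.e.\ $t\in(0,1)$.

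\item\label{F:poincare} \emph{Poincar\'e inequality} \cite[Theorem~3.44, Remark~3.45]{AFP}. If $A$ has finite perimeter in $\R^d$, then $\min\{|B\cap A|,|B\setminus A|\}\le C_d\,r\,\sigma(B)$ for every ball $B$ of radius $r$.

\item\label{F:blowup} \emph{De Giorgi's blow-up} \cite[Theorem~15.5]{maggi}. Let $y\in\partial^*A$. As $\eps\to0$, the sets $(A-y)/\eps$ converge in $L^1_{\rm loc}$ to $H_y:=\{z\st z\cdot\nu(y)>0\}$. The measures $\eps^{1-d}\sigma(y+\eps\,\cdot)$ converge locally weakly-$*$ to the restriction of $\H^{d-1}$ to $\partial H_y$.
\end{enumerate}

For $E\subset\Omega$ consider the open layer
\[
S_\eps(E):=\{x\in\Omega\st B(x,\eps)\text{ meets both $E$ and $\Omega\setminus E$ in positive measure}\}.
\]
The essential supremum in \eqref{eq:nonlocal} equals $1$ at density points of the set, and the essential infimum equals $0$ at density points of its complement. Hence (compare \cite[Lemma~2.6]{BS})
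\begin{equation}\label{eq:layer}
\Per_\eps(E;\brho)=\frac1\eps\int_{S_\eps(E)\setminus E}\rho_0\de x+\frac1\eps\int_{S_\eps(E)\cap E}\rho_1\de x.
\end{equation}

\begin{lemma}[Pairs]\label{lem:pairs}
Let $E\subset\Omega$ and $|h|\le\eps$, and put $T_h(E):=\{x\in\Omega\setminus E\st x+h\in E\}$. Then
\[
\Per_\eps(E;\brho)\ge\frac1\eps\int_{T_h(E)}\big(\rho_0(x)+\rho_1(x+h)\big)\de x.
\]
\end{lemma}

\begin{proof}
For a.e.\ $x\in T_h(E)$, the set $\Omega\setminus E$ has density one at $x$, and $E$ has density one at $x+h$. A ball whose closure contains both points therefore meets both sets in positive measure. This applies to $B(x,\eps)$ and to $B(x+h,\eps)$. So $x\in S_\eps(E)\setminus E$ and $x+h\in S_\eps(E)\cap E$, and \eqref{eq:layer} gives the claim.
\end{proof}

\section{Gamma-convergence and compactness}\label{sec:gamma}

\subsection{Compactness}

Up to a difference of $\rho_1$, the cost of a pair is bounded away from zero. This controls the translates of a set.

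\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Let $c:=\essinf_\Omega(\rho_0+\rho_1)$ and $|h|\le\eps_k$. If $x\in\Omega_{|h|}$ and $\chi_{A_k}(x+h)\ne\chi_{A_k}(x)$, then $x\in T_h(A_k)$ or $x+h\in T_{-h}(A_k)$. The respective costs $\rho_0(x)+\rho_1(x+h)$ and $\rho_0(x+h)+\rho_1(x)$ are both at least $c-|\rho_1(x+h)-\rho_1(x)|$ almost everywhere. Lemma~\ref{lem:pairs} and the translation estimate for $BV$ functions yield
\[
c\int_{\Omega_{|h|}}|\chi_{A_k}(x+h)-\chi_{A_k}(x)|\de x\le2\eps_k\Per_{\eps_k}(A_k;\brho)+\eps_k|D\rho_1|(\Omega).
\]
Splitting an arbitrary $h\ne0$ into $\lceil|h|/\eps_k\rceil$ equal steps, we obtain
\[
\int_{\Omega_{|h|}}|\chi_{A_k}(x+h)-\chi_{A_k}(x)|\de x\le C(|h|+\eps_k)
\]
with $C$ independent of $h$ and $k$. Since $\eps_k\to0$, and since translation is continuous in $L^1$ for each fixed $k$, the left side tends to $0$ as $h\to0$ uniformly in $k$. By the Kolmogorov--Riesz theorem a subsequence of $(A_k)$ converges to a set $A$ in $L^1_{\rm loc}(\Omega)$, and hence in $L^1(\Omega)$ because $|\Omega|<\infty$. The limit satisfies the last estimate with right side $C|h|$. Thus $|\int_A\partial_j\varphi\de x|\le C\|\varphi\|_{L^\infty}$ for all $\varphi\in C_c^1(\Omega)$ and all $j$, which means $\chi_A\in BV(\Omega)$.
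\end{proof}

\subsection{Liminf bound}

We begin with pairs that point in one fixed direction. The next lemma needs no lower bound on $\rho_0+\rho_1$.

\begin{lemma}\label{lem:direction}
Let $\eps_k\to0$, and let $A_k\to A$ in $L^1(\Omega)$ with $\chi_A\in BV(\Omega)$. For every unit vector $e$,
\[
\liminf_{k\to\infty}\Per_{\eps_k}(A_k;\brho)\ge\int_\Omega\beta\,(\nu\cdot e)_+\de\sigma.
\]
\end{lemma}

\begin{proof}
After passing to a subsequence, the lower limit is a limit and $A_k\to A$ in $L^1(\ell_p\cap\Omega)$ for a.e.\ $p\in e^\perp$. Define
\[
f_k(x):=\frac{\rho_0(x)+\rho_1(x+\eps_ke)}{\eps_k}\quad\text{for }x\in T_{\eps_ke}(A_k),
\]
and $f_k:=0$ elsewhere. Lemma~\ref{lem:pairs} says that $\Per_{\eps_k}(A_k;\brho)\ge\int f_k\de x$. By Fubini's theorem, Fatou's lemma, and \ref{F:slicing}, it suffices to show that $\liminf_k\int_{\ell_p}f_k\de\H^1\ge\sum_{y\in\ell_p\cap\Sigma_e}\beta(y)$ for a.e.\ $p$. Finitely many points have disjoint neighborhoods and $f_k\ge0$, so we may treat each $y\in\ell_p\cap\Sigma_e$ separately.

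Fix such a point and $\eta>0$, and write $u_k(t):=\chi_{A_k}(y+te)$. By \ref{F:slicing}, for all small $\delta>0$ we have $u_k\to\chi_{(0,\delta)}$ in $L^1(-\delta,\delta)$, and $\rho_i(y+te)\ge\bar\rho_i(y,t)-\eta$ for a.e.\ $|t|<\delta$. Then \eqref{eq:beta-pairs} gives
\[
f_k(y+te)\ge(\beta(y)-2\eta)_+\,\frac{(u_k(t+\eps_k)-u_k(t))_+}{\eps_k}\qquad\text{for a.e.\ }t\in(-\delta,\delta-\eps_k).
\]
Take $\psi\in C_c^1(-\delta,\delta)$ with $0\le\psi\le1$ and $\psi(0)=1$. As $k\to\infty$,
\[
\int\psi(t)\,\frac{u_k(t+\eps_k)-u_k(t)}{\eps_k}\de t=\int u_k(t)\,\frac{\psi(t-\eps_k)-\psi(t)}{\eps_k}\de t\longrightarrow-\int_0^\delta\psi'\de t=1.
\]
Hence $\liminf_k\int_{-\delta}^\delta f_k(y+te)\de t\ge\beta(y)-2\eta$. Since $\eta$ was arbitrary, the lemma follows.
\end{proof}

Different directions are combined by the usual localization of the slicing method \cite{braides}. Here it only requires multiplying the densities by cutoff functions.

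\begin{proof}[Proof of Theorem~\ref{thm:gamma}\,(i)]
We may assume that the lower limit is finite. Theorem~\ref{thm:compact}, applied to a subsequence, then gives $\chi_A\in BV(\Omega)$. Let $\eta\in(0,1)$, and partition the unit sphere into finitely many Borel sets of diameter at most $\eta$. Applying inner regularity of $\sigma$ to their preimages under $\nu$, we find disjoint compact sets $K_1,\dots,K_n\subset\partial^*A\cap\Omega$ and unit vectors $e_j$ with
\[
\nu\cdot e_j\ge1-\eta\ \text{ on }K_j,\qquad\sum_j\int_{K_j}\beta\de\sigma\ge\Per(A;\brho)-\eta.
\]
Choose $\varphi_j\in C_c^\infty(\Omega;[0,1])$ with disjoint supports and $\varphi_j=1$ on $K_j$. Then $\Per_\eps(\cdot;\brho)\ge\sum_j\Per_\eps(\cdot;\varphi_j\brho)$, and the weight \eqref{eq:local} of the densities $\varphi_j\brho$ is $\varphi_j\beta$. Lemma~\ref{lem:direction}, applied to $\varphi_j\brho$ and $e_j$, gives
\[
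\liminf_{k\to\infty}\Per_{\eps_k}(A_k;\brho)\ge\sum_j\int_\Omega\varphi_j\beta\,(\nu\cdot e_j)_+\de\sigma\ge(1-\eta)\big(\Per(A;\brho)-\eta\big).
\]
Now let $\eta\to0$.
\end{proof}

\subsection{Limsup bound}

We first show how to compute the limit of a bulk integral from its blow-ups on a reduced boundary.

\begin{lemma}[Averaging]\label{lem:average}
Let $A$ have finite perimeter in $\R^d$, and put $\theta_\eps(x):=\eps^{1-d}\sigma(B(x,3\eps))$. Suppose that the Borel functions $g_\eps:\R^d\to[0,\infty)$ have the following properties.
\begin{enumerate}[label={\rm(\alph*)}]
\item $g_\eps\le C\theta_\eps$, with $C$ independent of $\eps$.
\item For $\sigma$-a.e.\ $y$ there is a Borel function $G_y:\R\to[0,\infty)$ such that, as $\eps\to0$, $g_\eps(y+\eps z)\to G_y(z\cdot\nu(y))$ in measure with respect to $z\in B(0,3)$.
\end{enumerate}
Then
\[
\lim_{\eps\to0}\frac1\eps\int_{\R^d}g_\eps\de x=\int_{\R^d}\int_{-3}^3G_y(t)\de t\de\sigma(y).
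\]
\end{lemma}

\begin{proof}
By (a) we can write $g_\eps=q_\eps\theta_\eps$ with a Borel function $0\le q_\eps\le C$. Tonelli's theorem gives
\begin{equation}\label{eq:tonelli}
\frac1\eps\int_{\R^d}g_\eps\de x=\frac1{\eps^d}\int_{\R^d}q_\eps(x)\,\sigma(B(x,3\eps))\de x=\int_{\R^d}\int_{B(0,3)}q_\eps(y+\eps z)\de z\de\sigma(y).
\end{equation}
Let $a(t):=\omega_{d-1}(9-t^2)^{(d-1)/2}$ be the area of the section of $B(0,3)$ at height $t$. For $y\in\partial^*A$ and $|z|<3$, the limit measure in \ref{F:blowup} does not charge $\partial B(z,3)$, so
\[
\theta_\eps(y+\eps z)\to\H^{d-1}(\partial H_y\cap B(z,3))=a(z\cdot\nu(y))>0.
\]
By (b) and bounded convergence, the inner integral in \eqref{eq:tonelli} therefore tends, for $\sigma$-a.e.\ $y$, to
\[
\int_{B(0,3)}\frac{G_y(z\cdot\nu(y))}{a(z\cdot\nu(y))}\de z=\int_{-3}^3G_y(t)\de t.
\]
The inner integral is at most $C|B(0,3)|$ and $\sigma$ is finite, so bounded convergence also applies in $y$.
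\end{proof}

Given $A\subset\R^d$ and a continuous field $V:\R^d\to\R^d$ with $|V|\le1$, we define the \emph{shifted majority vote}
\begin{equation}\label{eq:vote}
A_\eps^V:=\Big\{x\in\R^d\st m_\eps(x)>\frac12\Big\},\qquad m_\eps(x):=\frac{|A\cap B(x-\eps V(x),\eps)|}{\omega_d\eps^d}.
\end{equation}

\begin{proposition}\label{prop:vote}
Let $A$ have finite perimeter in $\R^d$, with $\sigma(\partial\Omega)=0$. Then $A_\eps^V\to A$ in $L^1(\Omega)$, and
\[
\lim_{\eps\to0}\Per_\eps(A_\eps^V\cap\Omega;\brho)=\int_\Omega b\big(y,V(y)\cdot\nu(y)\big)\de\sigma(y).
\]
\end{proposition}

\begin{proof}
The ball in \eqref{eq:vote} lies in $B(x,2\eps)$, so $m_\eps(x)\to\chi_A(x)$ at every Lebesgue point of $\chi_A$. This gives the convergence in $L^1(\Omega)$. Now let $S_\eps:=S_\eps(A_\eps^V\cap\Omega)$ and define
\[
g_\eps:=\rho_0\ \text{ on }S_\eps\setminus A_\eps^V,\qquad g_\eps:=\rho_1\ \text{ on }S_\eps\cap A_\eps^V,\qquad g_\eps:=0\ \text{ elsewhere}.
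\]
By \eqref{eq:layer} we have $\Per_\eps(A_\eps^V\cap\Omega;\brho)=\frac1\eps\int g_\eps\de x$. We check the two hypotheses of Lemma~\ref{lem:average}.

\textbf{Step 1: Domination.} Let $x\in S_\eps$. The ball $B(x,\eps)$ contains a point with $m_\eps>1/2$ and a point with $m_\eps\le1/2$. Since $m_\eps$ is continuous, it also contains a point $x'$ with $m_\eps(x')=1/2$. So $A$ fills exactly half of $B(x'-\eps V(x'),\eps)\subset B(x,3\eps)$, and \ref{F:poincare} gives $\theta_\eps(x)\ge\omega_d/(2C_d)$. As $g_\eps\le M\chi_{S_\eps}$, hypothesis (a) holds.

\textbf{Step 2: Blow-up.} Fix $y\in\partial^*A$, and write $\nu=\nu(y)$ and $s:=V(y)\cdot\nu\in[-1,1]$. By \ref{F:blowup} and the continuity of $V$,
\[
m_\eps(y+\eps z)=\frac1{\omega_d}\Big|\frac{A-y}{\eps}\cap B\big(z-V(y+\eps z),1\big)\Big|\longrightarrow\frac1{\omega_d}\big|H_y\cap B(z-V(y),1)\big|
\]
locally uniformly in $z$. The limit is continuous, greater than $1/2$ where $z\cdot\nu>s$, and less than $1/2$ where $z\cdot\nu<s$. Hence, for each compact set $K$ and all small $\eps$,
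\begin{equation}\label{eq:flat}
\begin{aligned}
y+\eps K&\subset A_\eps^V&&\text{if }K\subset\{z\cdot\nu>s\},\\
y+\eps K&\subset\R^d\setminus A_\eps^V&&\text{if }K\subset\{z\cdot\nu<s\}.
\end{aligned}
\end{equation}

Suppose that $y\in\Omega$, and fix $z$ with $t:=z\cdot\nu\notin\{s-1,s,s+1\}$. If $|t-s|>1$, the closure of $B(z,1)$ lies in one of the two open half-spaces in \eqref{eq:flat}. If $|t-s|<1$, then $B(z,1)$ contains a closed ball in each of them. For small $\eps$ we have $B(y+\eps z,\eps)\subset\Omega$, and therefore
\[
y+\eps z\in S_\eps\iff|t-s|<1,\qquad\quad y+\eps z\in A_\eps^V\iff t>s.
\]
Together with \eqref{eq:trace}, this proves (b) for $\sigma$-a.e.\ $y\in\Omega$, with
\[
G_y(t)=\bar\rho_0(y,t)\chi_{(s-1,s)}(t)+\bar\rho_1(y,t)\chi_{(s,s+1)}(t),\qquad\int_{-3}^3G_y\de t=b(y,s).
\]
For $y\notin\overline\Omega$, hypothesis (b) holds with $G_y=0$. Since $\sigma(\partial\Omega)=0$, Lemma~\ref{lem:average} gives the claim.
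\end{proof}

It remains to choose the field $V$.

\begin{proof}[Proof of Theorem~\ref{thm:gamma}\,(ii)]
If $\chi_A\notin BV(\Omega)$, take $A_k=A$. Otherwise extend $A$ to $\R^d$ by \ref{F:extension}, keeping its name. By \eqref{eq:beta-shifts} there is a Borel function $s:\Omega\to\{1,-1,0\}$ with $b(y,s(y))=\beta(y)$ for $\sigma$-a.e.\ $y\in\Omega$. Let $\eta>0$. Continuous fields are dense in $L^1(\sigma;\R^d)$, so there is a continuous $V$ with $\int_\Omega|V-s\nu|\de\sigma\le\eta$. After projecting onto the closed unit ball we may assume $|V|\le1$. Since $b(y,\cdot)$ is $M$-Lipschitz, Proposition~\ref{prop:vote} shows that $A_{\eps_k}^V\to A$ in $L^1(\Omega)$ and
\[
\lim_{k\to\infty}\Per_{\eps_k}(A_{\eps_k}^V\cap\Omega;\brho)\le\int_\Omega\beta\de\sigma+M\eta.
\]
A diagonal sequence for $\eta\to0$ has the required properties. This completes the proof of Theorem~\ref{thm:gamma}.
\end{proof}

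\section{Application to adversarial training}\label{sec:application}

A \emph{Bayes classifier} is a minimizer of the risk $R$ in \eqref{eq:AT}. Bungert and Stinson proved in \cite[Theorem~2.5]{BS} that adversarial training selects a Bayes classifier of least perimeter as $\eps\to0$. Their source condition asks that such a classifier have finite perimeter and a recovery sequence with $L^1$ error $o(\eps)$. They point out in \cite[Section~4.2]{BS} that this rate is unclear even for smooth densities. For continuous densities the unshifted vote always achieves it.

\begin{proposition}\label{prop:fast}
Let $\rho_0,\rho_1$ be continuous in $\Omega$, and let $A\subset\Omega$ satisfy $\chi_A\in BV(\Omega)$. Then there are sets $A_\eps\subset\Omega$ with $\Per_\eps(A_\eps;\brho)\to\Per(A;\brho)$ and $|A_\eps\triangle A|=o(\eps)$.
\end{proposition}

\begin{proof}
Extend $A$ by \ref{F:extension}, take $V=0$, and put $A_\eps:=A_\eps^0\cap\Omega$. Continuity gives $b(\cdot,0)=\rho_0+\rho_1=\beta$, so the energies converge by Proposition~\ref{prop:vote}. For the rate we apply Lemma~\ref{lem:average} to
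\[
g_\eps(x):=\frac{|(A_\eps^0\triangle A)\cap B(x,\eps)|}{\omega_d\eps^d},\qquad\text{for which}\quad\int_{\R^d}g_\eps\de x=|A_\eps^0\triangle A|.
\]
Let $B:=B(x,3\eps)$ and $v:=\min\{|B\cap A|,|B\setminus A|\}/(\omega_d\eps^d)$. If $v<1/2$, the label which has the majority in $B$ wins the vote at every point of $B(x,\eps)$, so $g_\eps(x)\le v$. Otherwise $g_\eps(x)\le1\le2v$. Thus (a) follows from \ref{F:poincare}. For $y\in\partial^*A$, both $(A-y)/\eps$ and $(A_\eps^0-y)/\eps$ converge to $H_y$ in $L^1_{\rm loc}$, by \ref{F:blowup} and \eqref{eq:flat}. So (b) holds with $G_y=0$, and $|A_\eps^0\triangle A|=o(\eps)$.
\end{proof}

\begin{corollary}
Let $\rho_0,\rho_1$ be continuous in $\Omega$ with $\inf_\Omega(\rho_0+\rho_1)>0$, and suppose that some Bayes classifier has finite perimeter in $\Omega$. Let $A_k$ minimize \eqref{eq:AT} for $\eps=\eps_k\to0$. Then a subsequence converges in $L^1(\Omega)$ to a Bayes classifier which minimizes $\Per(\cdot;\brho)$ among all Bayes classifiers.
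\end{corollary}

\begin{proof}
Let $A^\dagger$ be any Bayes classifier of finite perimeter. The risk is Lipschitz in $L^1(\Omega)$, so comparing $A_k$ with the sets that Proposition~\ref{prop:fast} provides for $A^\dagger$ gives
\[
\frac{R(A_k)-\min R}{\eps_k}+\Per_{\eps_k}(A_k;\brho)\le\Per(A^\dagger;\brho)+o(1).
\]
Both terms on the left are non-negative. Hence $R(A_k)\to\min R$, and by Theorem~\ref{thm:compact} a subsequence converges to a Bayes classifier $A$. Theorem~\ref{thm:gamma}\,(i) gives $\Per(A;\brho)\le\Per(A^\dagger;\brho)$ for every choice of $A^\dagger$.
\end{proof}

\end{document}
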